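# ON RANDOM SEARCH WITH HEAVY-TAILED NOISE OF UNKNOWN ORDER

Claude

*Autonomous unpublished manuscript*

Devroye's convergence theorem for random search with a learning memory needs noise of bounded variance and gives no rate. We modify his procedure so that, with no information about the noise, it converges with probability one whenever the noise is uniformly integrable. If the mass of nearly optimal points satisfies a doubling condition with exponent $\kappa$, we also bound the expected error, truncated at one, for every such noise. Under a bounded moment of unknown order $t\in(1,2]$, the bound after $n$ observations is of order $(\log n/n)^{1-1/t}$ for $\kappa<t/(t-1)$, and $n^{-1/\kappa}$ for $\kappa>t/(t-1)$. The logarithm disappears if the parameters are known. In the minimax sense, no single procedure avoids it for more than a null set of values of $t$.

## I. Introduction

Suppose that a function $Q$ on a set $B$ is to be minimized, that it can be observed only with noise, and that nothing is known about its smoothness. One can still draw points from a distribution $G$ and try to approach the essential infimum of $Q$.

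In Devroye's algorithms [1], each iteration examines a draw from $G$, the current best estimate (the basepoint), or a point chosen freely by the designer. A prescribed number $\lambda_i$ of observations is taken at iteration $i$, and may be merged with stored observations of the same point. A visit to the basepoint updates its average. Any other point becomes the basepoint if its average is smaller. Theorem 1 of [1] proves convergence when the noise has a uniformly bounded moment of order $t\ge2$ and the $\lambda_i$ grow fast enough for the type of noise at hand. Related convergence theorems are in [2,3].

Rates have been studied mainly when the points within $x$ of the minimum have probability of order $x^\kappa$. Let $n$ count observations. For smooth functions, Chia and Glynn [4] obtain $n^{-1/(\kappa+2)}$ with equal sample sizes. For sub-Gaussian noise of known scale, the sequential method of Zhou, Jiang and Spall [5,6] attains $n^{-1/(2\max(\kappa,2))}$ up to logarithms.

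Faster rates are known for infinitely many-armed bandits. For bounded observations, Carpentier and Valko [7] obtain $n^{-1/2}$ if $\kappa<2$, and $n^{-1/\kappa}$ up to logarithms otherwise. Adaptive methods for sub-Gaussian noise appear in [8,9]. The work closest to our aim is Hyperband [10]. It adapts to $\kappa$ and to an unknown envelope on the estimation errors, at the cost of several logarithmic factors. For finitely many arms and cumulative regret, heavy tails are treated in [11] and unknown moments in [12].

We give one procedure that

(i) converges with probability one under uniform integrability alone, and still allows free trials and merging;

(ii) under a doubling condition, has a rate that adapts to the noise, including noise with no moment of order above one.

We also prove that an unknown moment order $t\in(1,2)$ costs exactly one logarithm in the number of observations. This holds in the minimax sense, for almost every $t$ with $\kappa<t/(t-1)$.

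The procedure changes the sampling and decision rules of [1]. Theorem 3 explains why. With the original rules our rates can nearly be reached in probability, but a search that takes its new points from $G$ can be forced to be polynomially slower with probability one.

Several ingredients are borrowed. Points are tested one at a time against moving thresholds in [13,14], and against a stored champion in [15]. Hedging over several searches is the idea of [10]. Knockout tournaments with growing matches are in [16], slack in the order of a quantile in [17], and medians of averages in [18]. Our measure of the noise is a uniform version of Klass's function [19]. The lower bounds use two-point laws like those of [11].

## II. Problem Formulation

Let $B$ be a Borel set in a Euclidean space. An *environment* is a measurable family of laws $P_w$, $w\in B$, with finite means $Q(w)$. Given the past, an observation $Y$ at $w$ has law $P_w$. Its error is $\xi=Y-Q(w)$.

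Let $q$ be the essential infimum of $Q$ under $G$, and let $W_n$ be the basepoint in force after $n$ observations. As in [1], the goal is

$$\max(Q(W_n),q)\to q. \tag{1}$$

When $q$ is finite, we measure the error by $\Delta(w)=\min\{1,(Q(w)-q)^+\}$.

Assume that $\sup_wE_w|\xi|<\infty$. Put $\psi(z)=\min(z^2,|z|)$ and, for real $j\ge1$,

$$K(j)=\inf\{y>0:\ j\sup_wE_w\psi(\xi/y)\le1\},\qquad \delta(j)=K(j)/j. \tag{2}$$

The number $\delta(j)$ describes the accuracy of an average of $j$ observations (see Lemma 1). For $c\ge1$ we have $\psi(z)/c^2\le\psi(z/c)\le\psi(z)/c$. Hence $\delta(j)$ is nonincreasing and $\delta(j)\sqrt j$ is nondecreasing. By monotone convergence, for every $w$,

$$E_w[\xi^2;\,|\xi|\le K(j)]\le K(j)^2/j,\qquad E_w[|\xi|;\,|\xi|>K(j)]\le\delta(j). \tag{3}$$

We use two types of environment.

(i) It is *uniformly integrable* if $\sup_wE_w[|\xi|;|\xi|>y]\to0$ as $y\to\infty$. Then $\delta(j)\to0$, because for every $\epsilon,y>0$,
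$$jE_w\psi(\xi/(\epsilon j))\le y^2/(\epsilon^2j)+E_w[|\xi|;|\xi|>y]/\epsilon.$$

(ii) It is $\mathcal E_t$ *with parameter* $L$ if $\sup_wE_w|\xi|^t\le L$. For $1<t\le2$, the inequality $\psi(z)\le|z|^t$ gives

$$\delta(j)\le L^{1/t}j^{-(1-1/t)}. \tag{4}$$

Every environment in Theorem 1 of [1] is $\mathcal E_2$, and hence uniformly integrable.

For rates we need a condition on $F(x)=G\{w:Q(w)\le q+x\}$. The *doubling condition* with exponent $\kappa>0$ and constant $A$ is

$$q>-\infty,\qquad F(1)\ge1/A,\qquad F(x)\le A(x/y)^\kappa F(y)\quad(0<y\le x). \tag{5}$$

It implies $F(y)\ge y^\kappa/A^2$ for $y\le1$. It holds for some $A$ whenever $F(x)$ is of order $x^\kappa$ near zero, as assumed in [7].

## III. Optimization Procedure

The building block is a finite random search in which unpromising trials are cut short. Many such searches are made, with different degrees of patience, and their results are compared.

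**Runs.** A run has parameters $(m,a,\gamma)$, where $m=4^\nu$ for an integer $\nu\ge1$, $a\ge1$, and $0<\gamma<1$. It maintains a point $V$, initially drawn from $G$, and an estimate $\theta$.

A *trial* is a sequence of observations at one point. Before it starts, the designer either opens a new record for it or continues a record of that point from the same run. The latter choice is the merging operation of [1].

The run passes through stages $i=\nu,\nu-1,\dots,1$. In stage $i$, a trial is *complete* when it has taken $s_i=m4^{-i}$ new observations. The stage proceeds as follows.

(i) Make a complete trial at $V$, and set $\theta$ equal to the average of its record.

(ii) Make *random trials* until they have used at least $2^is_i$ observations. Each draws a point from $G$ and observes it until completion, but is abandoned at the first $j<s_i$ for which its new observations satisfy

$$(Y_1+\dots+Y_j)/j>\theta+aj^{-\gamma}. \tag{6}$$

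(iii) Between random trials, the designer may insert *free trials* at arbitrary points and abandon them at will. They may use at most $2^is_i$ observations in the stage.

(iv) Whenever a random or free trial is completed with a record average below $\theta$, its point and average replace $(V,\theta)$.

The output is the final $V$. Stage $i$ uses at most $3\cdot2^is_i$ observations, so the run uses at most $3m$.

**Knockouts.** A *block* of size $b$ is the average of $b$ new observations at one point. The quantile of order $u$ of a distribution function $H$ is $\min\{z:H(z)\ge u\}$. Put
$$u_v=\frac14+\frac1{2v},\qquad v=1,2,\dots$$

A knockout starts with a number of points that is a power of two. In round $v$ the remaining points are paired, and each receives $v^6$ blocks. Its score is their empirical quantile of order $(u_v+u_{v+1})/2$. The lower score of each pair advances, with ties broken arbitrarily. The slow decrease of $u_v$ keeps small losses from accumulating over the rounds.

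**Epochs.** Fix an enumeration $\gamma_1,\gamma_2,\dots$ of the rationals in $(0,1)$, and draw the first basepoint from $G$. In epoch $r=8,9,\dots$, let $R$ be the least power of 4 exceeding $r$, and put
$$k=\lceil\sqrt r\rceil+2,\qquad b_h=4^{r-h}/R,\qquad m_{hl}=4^{r-h}/\min(R,4^l).$$
For $h\le k$, the last two numbers are powers of 4 and are at least 4. The epoch has two steps.

(i) For each $h=1,\dots,k$, make the runs $(m_{hl},4^l,\gamma_h)$ for $l=0,\dots,R-1$. Hold a knockout among their outputs, with block size $b_h$.

(ii) Take as finalists the basepoint, the $k$ knockout winners, $k$ new draws from $G$, and at most $k$ points named by the designer. Give each finalist $k$ blocks of size $b_0$. One with the least empirical median becomes the new basepoint $\widehat W_r$.

We have $\sum_lm_{hl}\le\frac73\,4^{r-h}$, $\sum_vv^62^{-v}<\infty$ and $k^2=O(R)$. Thus epoch $r$ uses at most $C_04^r$ observations, for an absolute integer constant $C_0$. Step (ii) alone uses at least $4^r/2$.

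No property of the environment enters the procedure. Without the designer's options, it stores $O(\log n)$ points and numbers.

## IV. Theorems of Convergence

The proofs are in Section VI.

**Theorem 1.** Let the environment be uniformly integrable. Let $W_n$ be generated as in Section III, with any use of the designer's options.

(a) Relation (1) holds with probability one. Here $Q$ and $G$ are unrestricted, and $q=-\infty$ is allowed.

(b) Assume (5). Let $d\ge\delta$ be a nonincreasing function on $[1,\infty)$ with $d(1)\ge1$. Suppose that $d(j)j^\sigma$ is nondecreasing for some $\sigma\in[0,1/2]$ with $\sigma<1/\kappa$. Then
$$E\Delta(W_n)\le C\,d(n/\log n),\qquad n\ge3, \tag{7}$$
where $C$ depends only on $\sigma,\kappa,A$.

(c) Assume (5), and suppose that $\delta(j)\le L'j^{-\sigma}$ for all $j\ge1$, where $1/\kappa<\sigma\le1/2$. Then
$$E\Delta(W_n)\le Cn^{-1/\kappa},\qquad n\ge3, \tag{8}$$
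where $C$ depends only on $\sigma,\kappa,A,L'$.

Under (5), part (b) gives a rate for every uniformly integrable environment. Take any admissible $\sigma>0$ and
$$d(j)=\max\Big\{j^{-\sigma},\ \sup_{1\le i\le j}\delta(i)(i/j)^\sigma\Big\},$$
which tends to zero. If $\kappa<2$ we may take $\sigma=1/2$, and obtain
$$E\Delta(W_n)=O(\delta(n/\log n))$$
for every environment that is not noiseless. The whole search is then as accurate as an average of $n/\log n$ observations at a single point, in the sense of (2).

For $\mathcal E_t$ with $1<t\le2$, under (5), inequality (4) gives

$$E\Delta(W_n)\le\begin{cases}C(\log n/n)^{1-1/t},&\kappa<t/(t-1),\\[2pt] Cn^{-1/\kappa},&\kappa>t/(t-1).\end{cases} \tag{9}$$

Since (5) persists when $\kappa$ is increased, the boundary case has rate $n^{-1/\kappa+\eta}$ for every $\eta>0$.

**Remark.** The proof gives two further facts. First, the right sides of (7) and (8), multiplied by $\log^2n$, bound the order of $\Delta(W_n)$ with probability one. Second, if $d,\sigma,\kappa$ in (b) are known, one suitably tuned run per epoch gives $E\Delta(W_n)\le Cd(n)$.

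Thus knowledge of $t,L,\kappa$ removes the logarithm from (9). The next theorem shows that knowledge of $L$ and $\kappa$ alone does not.

**Theorem 2.** Fix $\kappa>0$, and let $G$ be uniform on $B=[0,1]$. Let $\mathcal C_t$ consist of the $\mathcal E_t$ environments with parameter $2(1+2^{1/\kappa})^2$ that satisfy (5) with $A=2^{\kappa+1}$. Consider any sequential procedure, possibly randomized, that may observe and report arbitrary points of $B$. For Lebesgue-almost every $t\in(1,2)$ there is a $c>0$ such that
$$\sup_{\mathcal C_t}P\{\Delta(W_n)\ge(c\log n/n)^{1-1/t}\}\ge\frac12$$
for infinitely many $n$.

The second rate in (9) is also best possible for a search that reports one of $O(n)$ draws from $G$, if $F(x)=O(x^\kappa)$. Even without noise, a union bound shows that all these draws have error above $cn^{-1/\kappa}$ with probability at least $1/2$, for small $c$.

We now return to the unmodified algorithms of [1], with $n$ still counting observations.

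**Theorem 3.** (a) Let $\omega_n$ be a nondecreasing unbounded sequence of positive integers. There is an algorithm in the class of [1], with $\lambda_i\equiv1$ and only free moves, for which (1) holds in probability in every uniformly integrable environment. Under the hypotheses of Theorem 1(b) or 1(c), $\Delta(W_n)/(\omega_n\epsilon_n)$ is bounded in probability, where $\epsilon_n$ is the right side of (7) or (8), respectively.

(b) Let $1<t\le2$, $\rho=t/(t-1)$ and $\kappa>0$. There are a distribution $G$ and an $\mathcal E_t$ environment, with $F(x)=x^\kappa$ on $[0,1]$, that have the following property. Every algorithm in the class of [1] whose new points are independent draws from $G$ satisfies
$$\limsup_n n^\beta\Delta(W_n)=\infty\quad\text{with probability one}$$
for every $\beta>1/(\kappa+\rho)$, whatever its sample sizes and memory.

In the setting of (b), the procedure of Section III attains every exponent below $1/\max(\kappa,\rho)$ with probability one, also using only draws from $G$.

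## V. Conclusion

With curtailed trials and comparisons by quantiles, the conclusion of Devroye's theorem holds for all uniformly integrable noise, and no sample sizes have to be matched to the environment. Under the doubling condition it comes with a rate. For almost every $t\in(1,2)$ with $\kappa<t/(t-1)$, no single procedure improves the order of that rate in the minimax sense.

We have not determined the exact rate at $\kappa=t/(t-1)$. For bounded noise and $\kappa<2$, our untuned bound exceeds that of the tuned algorithm of [7] by a factor $\sqrt{\log n}$. The constants were chosen for short proofs and would have to be reduced for practical use.

## VI. Appendix

The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1.** Suppose that at most $N$ observations are taken at adaptively chosen points, and that each is assigned to a record before it is taken. Let $M$ be the largest absolute value ever reached by the sum of the errors in a record. Then $EM\le4K(N)$.

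*Proof.* Put $y=K(N)$. Write each error as $\xi'+\xi''$, where $\xi'$ and $\xi''$ are $\xi1_{\{|\xi|\le y\}}$ and $\xi1_{\{|\xi|>y\}}$ minus their conditional means.

The vector of record sums of the $\xi'$ is a martingale in $\mathbb R^N$. By (3), its final squared norm has mean at most $y^2$. Doob's inequality bounds the mean of its maximal norm by $2y$. Also by (3), $E\sum|\xi''|\le2N\delta(N)=2y$. ∎

Call the parameters $(m,a,\gamma)$ *safe* if

$$\sum_{p\ge0:\ 2^p\le m}\delta(2^p)2^{p\gamma}\le a/16. \tag{10}$$

**Lemma 2.** In a run with safe parameters, consider a random trial at $w$, conditionally on $w$ and the past. Let $\tau$ be its length.

(i) If $Q(w)\le\theta$, the trial is completed with probability at least $1/2$.

(ii) If $Q(w)=\theta+x$ with $x>0$, then $E\tau\le9+18(4a/x)^{1/\gamma}$.

*Proof.* (i) Abandonment at a time $j\in(2^{p-1},2^p]$ requires an error sum above $aj^{1-\gamma}\ge a2^{p(1-\gamma)}/2$. By Lemma 1 and Markov's inequality, this happens for some such $j$ with probability at most $8\delta(2^p)2^{p\gamma}/a$. Sum over $p$ and use (10).

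(ii) Let $J$ be the least number in $\{1,2,4,\dots\}$ with $aJ^{-\gamma}\le x/4$. Then $J\le1+2(4a/x)^{1/\gamma}$, so it suffices to show that $E\tau\le9J$. This is clear if $J>m$.

Otherwise (10) gives $\delta(J)\le x/2$, and so $K(J)\le Jx$. Put $X_j=x+\min(\xi_j,K(J))$. Then $X_j\le Y_j-\theta$ and $X_j\le2Jx$. By (3), $EX_j\ge x/2$.

For all $j\ge0$ we have $aj^{1-\gamma}\le x(J+j)/4$. Since the trial was not abandoned before time $\tau$,
$$X_1+\dots+X_\tau\le x(J+\tau)/4+2Jx.$$
Wald's identity gives $xE\tau/2\le xE\tau/4+9Jx/4$, as required. ∎

**Lemma 3.** Assume (5). Let $(m,a,\gamma)$ be safe, with $\gamma\ne1/\kappa$, and put
$$\mu=\max(\kappa,1/\gamma),\qquad\epsilon=(a^{1/\gamma}/m)^{1/\mu}.$$
The output of the run satisfies $E\Delta(V)\le C\epsilon$, where $C$ depends only on $\gamma,\kappa,A$.

*Proof.* We may assume $\epsilon\le1$. Then $\epsilon\ge1/m$, and (10) gives $\delta(m)\le am^{-\gamma}\le\epsilon$.

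Take $M$ from Lemma 1 for the whole run, with $N=3m$, and put $e_i=M/s_i$. The record average after any complete trial of stage $i$ is within $e_i$ of the true value. Moreover,

$$Ee_i\le12\cdot4^i\epsilon. \tag{11}$$

Fix a stage $i$ and condition on the past through its opening trial, which sets $\theta=\theta_0$. During the rest of the stage, $\theta$ cannot increase. Put
$$x=\max\{4^i\epsilon,\ \min(1,\theta_0-q)/16\}.$$

*Cost of a trial.* We claim that each random trial of the stage has conditional mean length

$$E\tau\le C_2s_iF(x), \tag{12}$$

where $C_2$ depends only on $\gamma,\kappa,A$. If $x\ge1/16$, this follows from $\tau\le s_i$ and (5).

Otherwise $\theta\le q+16x$. Points with $Q\le q+32x$ contribute at most $s_iF(32x)\le Cs_iF(x)$. A point with $2^px<Q-q\le2^{p+1}x$, where $p\ge5$, has $Q-\theta\ge2^{p-1}x$. By Lemma 2(ii) and (5), all these points contribute at most
$$Ca^{1/\gamma}\Big[1+F(x)\sum_{p\ge5:\ 2^px\le1}2^{p\kappa}(2^px)^{-1/\gamma}\Big]\le Ca^{1/\gamma}x^{-\mu}F(x).$$
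Here we summed a geometric series with ratio different from one, and used $1\le A^2x^{-\kappa}F(x)$. Finally, $a^{1/\gamma}x^{-\mu}\le m4^{-i\mu}\le s_i$. This proves (12).

*Probability of failure.* Call a random trial a *hit* if its point has $Q\le q+x$ and it is completed. Call it a *miss* if it starts with $\theta>q+x$ and is not a hit. The stage *fails* if all its random trials are misses.

By Lemma 2(i), a trial that starts with $\theta>q+x$ is a hit with conditional probability at least $F(x)/2$. Put $c_2=\min(1,1/(4C_2))$. Since $e^z\le1+2z$ on $[0,1]$, such a trial satisfies
$$E[e^{c_2\tau/s_i}1_{\rm miss}\mid\text{past}]\le1+2c_2C_2F(x)-F(x)/2\le1.$$
For any other random trial the left side is zero.

The running product of the factors $e^{c_2\tau/s_i}1_{\rm miss}$ is therefore a nonnegative supermartingale. On failure it reaches $\exp(c_22^i)$. So failure has conditional probability at most $f_i=\exp(-c_22^i)$.

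*Recursion.* Let $V'$ and $V''$ be the values of $V$ at the start and end of the stage. In every case,
$$Q(V'')\le\theta_0+e_i\le Q(V')+2e_i.$$
If the stage does not fail, it ends with $\theta\le q+x+e_i$, and so $Q(V'')\le q+x+2e_i$. Also $x\le4^i\epsilon+(\Delta(V')+e_i)/16$. Together these give
$$\Delta(V'')\le(1/16+1_{\rm failure})\Delta(V')+4^i\epsilon+3e_i.$$

Put $D_i=E\Delta(V'')/(4^i\epsilon)$, and define $D_{\nu+1}$ in the same way from the initial point. Then $D_{\nu+1}\le1$, and by (11),
$$D_i\le\tfrac14(1+16f_i)D_{i+1}+37.$$
Since $\prod_{i\ge1}(1+16f_i)<\infty$, iteration gives $D_1\le C$. ∎

**Lemma 4.** Let $\chi_w(u)$ be the quantile of order $u$ of a block of size $b$ at $w$.

(i) For $1/4\le u\le3/4$, we have $|\chi_w(u)-Q(w)|\le16\delta(b)$.

(ii) Let $g>0$ and $[u-g,u+g]\subset[1/4,3/4]$. Let $Z$ be the empirical quantile of order $u$ of $N$ blocks at $w$, and let $T$ be its distance from $[\chi_w(u-g),\chi_w(u+g)]$. Then
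$$ET\le\frac{40\,\delta(b)}{Ng^2},\qquad P(T>0)\le2e^{-2Ng^2}.$$

(iii) If $U$ is the entrant in a fixed position of a knockout with block size $b$, and $U^*$ is the winner, then $E(Q(U^*)-Q(U))^+\le C\delta(b)$, with $C$ absolute.

*Proof.* By Lemma 1, a block $X$ satisfies $E|X-Q(w)|\le4\delta(b)$. Markov's inequality gives (i).

(ii) Let $H$ and $\widehat H$ be the true and empirical distribution functions. For $z\ge\chi_w(u+g)$ we have $H(z)\ge u+g$, so Chebyshev's inequality gives
$$P(Z>z)=P(\widehat H(z)<u)\le\frac{1-H(z)}{Ng^2}.$$
Likewise, $P(Z\le z)\le H(z)/(Ng^2)$ for $z<\chi_w(u-g)$. Integration yields
$$Ng^2\,ET\le E(X-\chi_w(u+g))^++E(\chi_w(u-g)-X)^+\le40\delta(b).$$
Hoeffding's inequality, applied to the same events, gives the bound on $P(T>0)$.

(iii) Put $U_1=U$, and let $U_{v+1}$ win the match that $U_v$ plays in round $v$. Let $T_v,T_v'$ be the distances from (ii) for the two players, with $[u-g,u+g]=[u_{v+1},u_v]$. Since the lower score wins,
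$$\chi_{U_{v+1}}(u_{v+1})\le\chi_{U_v}(u_v)+T_v+T_v'.$$
Here $N=v^6$ and $g\ge1/(8v^2)$, so $E(T_v+T_v')\le C\delta(b)/v^2$. Sum over the rounds and apply (i) at the two ends. ∎

**Proof of Theorem 1.** Apply Lemma 4 to the finalists of epoch $r$, with $N=k$, $u=1/2$ and $g=1/4$. Let $S_r$ be the sum of their distances $T$. Then

$$Q(\widehat W_r)\le\min_{\text{finalists}}Q+32\delta(b_0)+2S_r, \tag{13}$$

and, since there are at most $3k+1$ finalists,
$$ES_r\le C\delta(b_0),\qquad P(S_r>0)\le2(3k+1)e^{-k/8}.$$

(a) Fix a rational $z>q$. The probability that all $k$ new draws have $Q>z$ is $(G\{Q>z\})^k$, where $G\{Q>z\}<1$. Both this probability and $P(S_r>0)$ are summable in $r$. Also $\delta(b_0)\to0$. By (13) and the Borel–Cantelli lemma, $\limsup_rQ(\widehat W_r)\le z$ with probability one. This proves (a).

For (b) and (c), let $V_{hl}$ be the output of run $(h,l)$. Lemma 4(iii) and (13) give

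$$E\Delta(\widehat W_r)\le E\Delta(V_{hl})+C\delta(b_h). \tag{14}$$

(b) Fix $h$ with $\sigma<\gamma_h<1/\kappa$. Write $\gamma=\gamma_h$ and $C_1=(1-2^{\sigma-\gamma})^{-1}$. Since $d(j)j^\sigma$ is nondecreasing, the sum in (10) is at most $C_1d(m)m^\gamma$.

Let $l$ be the least integer with $4^l\ge16C_1d(b_h)b_h^\gamma$. We have $d(b_h)b_h^\gamma\ge b_h^{\gamma-\sigma}$. So for all $r$ above a bound depending only on $\sigma,\kappa$, we have $h\le k$ and $4^l\ge R$, and hence $m_{hl}=b_h$.

If $l<R$, the run $(h,l)$ is made and is safe. Lemma 3 then gives
$$E\Delta(V_{hl})\le C4^lb_h^{-\gamma}\le Cd(b_h).$$
If $l\ge R$, then $4^{l-1}\ge4^r\ge b_h^\gamma$. Minimality of $l$ gives $16C_1d(b_h)>1\ge\Delta(\widehat W_r)$. Using (14) in the first case, we obtain in both cases

$$E\Delta(\widehat W_r)\le Cd(b_h)\le Cd(4^r/r). \tag{15}$$

(c) Fix $h$ with $1/\kappa<\gamma_h<\sigma$. Fix $l\ge0$ with $4^l\ge16L'/(1-2^{\gamma_h-\sigma})$. For large $r$, the run $(h,l)$ is made, is safe, and has $m_{hl}=4^{r-h-l}$. Lemma 3 and (14) give

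$$E\Delta(\widehat W_r)\le C4^{-r/\kappa}+C(r4^{-r})^\sigma\le C4^{-r/\kappa}. \tag{16}$$

For large $n$, the last epoch $r$ completed within $n$ observations satisfies $4^r/2\le n\le C_04^{r+2}$. Only a bounded number of integers $r$ meet this condition. Summing (15) or (16) over them gives (7) or (8). Small $n$ are covered by enlarging $C$, because $\Delta\le1$ and $d(j)\ge j^{-\sigma}$. ∎

**Proof of the Remark.** By Markov's inequality, $\Delta(\widehat W_r)$ exceeds $r^2$ times the right side of (15) or (16) with probability at most $r^{-2}$. The Borel–Cantelli lemma gives the first assertion.

For the second, take $\sigma<\gamma<\min(1,1/\kappa)$, and let $C_1$ be as above. Let epoch $r$ consist of the single run with $m=4^r$ and $a=16C_1d(m)m^\gamma$, whose output becomes the basepoint. This run is safe and uses between $m/2$ and $3m$ observations. Lemma 3 bounds its expected error by $Cd(m)$, and we pass from $r$ to $n$ as before. ∎

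**Proof of Theorem 2.** Let $P_0,E_0$ refer to the noiseless environment in which $w$ always returns $w^{1/\kappa}$. Fix $c>0$. For $\sigma=1-1/t\in(0,1/2)$ and large $n$, put
$$j=\frac n{c\log n},\qquad x=j^{-\sigma},\qquad z=x^\kappa,\qquad I=(z,2z].$$
For fixed $\sigma$ and large $n$ we have $I\subset B$.

We hide the best points in $I$. For $w\in I$ put
$$Q(w)=(w-z)^{1/\kappa}-x,\qquad D(w)=w^{1/\kappa}-Q(w).$$
Let $w$ return $w^{1/\kappa}-jD(w)$ with probability $1/j$, and $w^{1/\kappa}$ otherwise. Outside $I$, leave the environment unchanged.

Since $0\le D(w)\le(1+2^{1/\kappa})x$ and $j^{t-1}x^t=1$,
$$E_w|\xi|^t\le2j^{t-1}D(w)^t\le2(1+2^{1/\kappa})^2.$$
The new essential infimum is $-x$, and $F(y)\le2y^\kappa$ for all $y>0$. For $y\le x$ we have $F(y)=y^\kappa$. For $x<y\le1$ we have $F(y)\ge\max(x,y-x)^\kappa\ge(y/2)^\kappa$. Thus the environment belongs to $\mathcal C_t$. Every point outside $I$ has error at least $x$.

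Let $N_I$ count those of the first $n$ observations that are made in $I$. Run the procedure in both environments with the same internal randomization. The two runs agree until a rare value is returned, which happens by time $n$ with probability at most $E_0N_I/j$. Hence
$$P\{\Delta(W_n)<x\}\le\varphi_n(\sigma),\qquad \varphi_n(\sigma)=E_0N_I/j+P_0(W_n\in I).$$

The law $P_0$ does not depend on $\sigma$. For each fixed $w$, the set of $\sigma$ with $w\in I$ has length at most $\log2/(\kappa\log j)$. By Fubini's theorem,
$$\int_0^{1/2}\varphi_n(\sigma)\,d\sigma\le\Big(\frac nj+1\Big)\frac{\log2}{\kappa\log j}\longrightarrow\frac{c\log2}\kappa .$$
By Fatou's lemma, the set where $\liminf_n\varphi_n\ge1/2$ has measure at most $2c/\kappa$. Outside this set the conclusion holds with the given $c$. Taking $c=1,1/2,1/3,\dots$ leaves a null set of values of $\sigma$, and hence of $t$. ∎

**Proof of Theorem 3.** (a) Use only free moves, one observation per iteration, and no merging. Divide the iterations into consecutive slots $r=8,9,\dots$. Slot $r$ consists of $\omega_r$ cells of $C_04^r$ iterations each.

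Choose one cell of each slot uniformly and independently. At its beginning, request the observations needed to compute $\widehat W_r$ as in Section III. At all other iterations, propose alternately the algorithm's own basepoint and the most recent $\widehat W$ (initially, the starting point).

Let $n$ lie in slot $r>8$. With probability at least $1-2/\omega_{r-1}$, neither its cell nor the preceding cell was chosen. The last $4^{r-1}$ iterations then contain at least $4^{r-1}/2-1$ complete pairs of proposals, all with the same target $V\in\{\widehat W_{r-1},\widehat W_r\}$. Let $U$ be the basepoint before these pairs. It can change only to $V$, after which it stays there.

Put $j=4^r/r$, and suppose that $x=Q(U)-Q(V)>4\delta(j)$. A pair installs $V$ exactly when the difference $D$ between its observations at $U$ and at $V$ is positive. By (3),
$$x\le E[D;D>0]\le(x+2K(j))P(D>0)+2\delta(j).$$
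Thus $P(D>0)\ge1/(j+2)$, and the probability that all the pairs fail tends to zero. With probability tending to one, therefore,
$$Q(W_n)\le\max\{Q(\widehat W_{r-1}),Q(\widehat W_r)\}+4\delta(4^r/r).$$
Convergence follows from Theorem 1(a). The rates follow from (15) and (16), since $4^{r-1}\le n\le C\omega_n4^r$.

(b) Take $B=[0,1]$ and $G[0,x]=x^\kappa$. Let a point $w>0$ return $2w^{1-\rho}-w$ with probability $w^\rho$, and $-w$ otherwise. Let $0$ return $0$. Then $Q(w)=w$ and $E_w|\xi|^t\le2^{t+1}$. Every average of observations at $w$ is at least $-w$.

Choose $\alpha$ with $1/(\kappa+\rho)<\alpha<\min(\beta,1/\rho)$. Consider an iteration that starts after $n$ observations and draws a new point. Call it *cheap* if its sample size is at most $n^{\alpha\rho}/2$, and put $x=n^{-\alpha}$.

In a cheap iteration, with conditional probability at least $cx^\kappa$, the new point $w$ lies in $[x/2,x]$ and returns only $-w$. It then displaces any basepoint with $Q<x/2$. So at the end of that iteration, which is no later than time $2n$, the basepoint has $Q\ge x/2$.

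Let $\Omega_0$ be the event that $\Delta(W_n)=O(n^{-\beta})$. On $\Omega_0$, the outcome just described occurs only finitely often. By Lévy's conditional Borel–Cantelli lemma, the sum of $n^{-\alpha\kappa}$ over the starting times of cheap iterations is finite almost surely on $\Omega_0$. By Kronecker's lemma, only $o(n^{\alpha\kappa})$ cheap iterations start by time $n$.

Counting over dyadic time intervals, the other draws number $O(n^{1-\alpha\rho})=o(n^{\alpha\kappa})$. Hence, almost surely on $\Omega_0$, at most $n^{\alpha\kappa}$ points have been drawn by every large time $n$.

For any $\eta>0$, the Borel–Cantelli lemma shows that, almost surely, the minimum of the first $N$ draws exceeds $N^{-(1+\eta)/\kappa}$ for all large $N$. Thus $\Delta(W_n)\ge n^{-\alpha(1+\eta)}$ eventually, almost surely on $\Omega_0$. Choosing $\eta$ with $\alpha(1+\eta)<\beta$ shows that $P(\Omega_0)=0$. ∎
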